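\documentclass{amsart}
\usepackage{amsmath,amssymb,booktabs,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\Lip}{\mathrm{Lip}}

\begin{document}

\title[Minimax Rates for Off-Model Training]{Minimax Rates for Off-Model Training in Fully Non-Markovian Stochastic Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Off-model training solves a stochastic control problem by reweighting one fixed sample of independent paths. We determine how accurate any such method can be for drift control of a Brownian motion with a Lipschitz path-dependent payoff. The training laws and the estimator are arbitrary. With $M$ paths, the minimax error for the optimal value is governed by the second modulus of smoothness of the Hamiltonian at the scale $(\log M)^{-3/2}$. It has exact order $(\log M)^{-3/2}$ for bang-bang problems and $(\log M)^{-3}$ for smooth Hamiltonians. The only exceptions are the linearly solvable problems. Replacing each path by a cluster of $k$ dependent paths changes neither order, for any fixed $k$, unless the Hamiltonian is a polynomial. The same modulus governs the loss of a learned control, with no exception and for every sampling design.
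\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Monte Carlo methods for stochastic control usually start from a sample of independent trajectories. In a Markovian problem of small dimension these trajectories keep passing near one another, so that conditional expectations can be recovered by regression. In a fully non-Markovian problem the state is the whole history, and each history is seen with one continuation only. It is then unclear how much the sample says about the optimal value.

Le\~ao, Ohashi, Scotti and Dias da Silva \cite{LOSS} have proposed an \emph{off-model} architecture for such problems. Independent histories are drawn once under a reference law, and each candidate model enters through importance sampling weights computed along them. Their error bounds, which extend those of \cite{HPBL}, hold at a fixed discretization level and contain network approximation errors that are not quantified. This suggests the question studied here: \emph{how well can $M$ independent paths determine the continuous-time value, if the training law and the algorithm are chosen optimally?} Recovering a function of the path is known to be hard. The value is a single number, however, and in the absence of control a sample mean finds it with error $O(M^{-1/2})$.

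We answer the question for the problem
\begin{equation}\label{problem}
\V(\xi)=\inf_u \E\Big[\xi(X)+\int_0^1c(u_t)\,dt\Big],\qquad dX_t=b(u_t)\,dt+dB_t ,
\end{equation}
where the actions lie in a compact set $\A$, and $\xi$ is Lipschitz in the supremum norm and is observed on the training paths only. Set
\[
h(z)=\min_{a\in\A}\{b(a)\cdot z+c(a)\},\qquad \delta_M=(\log M)^{-3/2}.
\]
Theorem \ref{thvalue} bounds the minimax error, from above and from below, by the largest second difference
\begin{equation}\label{intromod}
2h(z)-h(z+v)-h(z-v),\qquad |v|\le\delta_M,
\end{equation}
over the relevant gradients $z$. Accuracy $\epsilon$ therefore requires $\log M\asymp\epsilon^{-2/3}$ when $h$ has a kink, and $\log M\asymp\epsilon^{-1/3}$ when $h$ is smooth. There is exactly one exception, namely $h(z)=h_0+\beta\cdot z-\gamma|z|^2/2$, where the error is polynomially small. This is the linearly solvable, or path integral, class of \cite{Kappen,Todorov}. An active control constraint, or a quadratic cost that is not matched to the noise, already makes the rate logarithmic.

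A natural remedy is to attach several continuations to each history. Theorem \ref{thcluster} shows that this changes neither of the two logarithmic orders, as long as the clusters have bounded size and $h$ is not a polynomial. Theorem \ref{thcontrol} shows that \eqref{intromod} also governs the loss of a learned control, even for linearly solvable problems and for sequential sampling.

The mechanism is as follows. The data determine $\xi$ up to a residual of size $\delta_M$, which looks like independent noise along the training paths. The sample shows how large this residual is. It does not show when, or through which coordinate, the residual becomes known to the controller. Only a linearly solvable problem is indifferent to this.

The last observation is close in spirit to the theorem of Kupper and Schachermayer \cite{KS}, by which law invariance and time consistency single out the entropic risk measures. That result contains no rates. In finite Markov decision processes, Ren and Xie \cite{RX} prove a lower bound exponential in the horizon for learning a policy from outcomes of whole trajectories. Minimax rates for policy regret in Markov models are given in \cite{WBG}. Multilevel Picard methods \cite{HJK} use trees whose size grows with the accuracy, and our lower bounds for the value do not apply to them. Without control, \eqref{problem} is the quadrature problem of Creutzig, Dereich, M\"uller-Gronbach and Ritter \cite{CDMR}, who bound the randomized error between $M^{-1/2}(\log M)^{-3/2}$ and $M^{-1/2}(\log M)^{-1/2}$. We know of no earlier minimax rate for the value of a controlled path-dependent problem from independent paths or clusters.

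Several ingredients are borrowed. The partition of path space by the signs of increments comes from \cite{CDMR}. The comparison of two priors is classical \cite{Tsybakov}, and our parity construction is a relative of the moment matching in \cite{LNS}. Logarithmic rates for recovering Lipschitz maps appear in \cite{AGM} and, with the exponent $3/2$, in \cite{Liu}. We need an $L^4$ version for the supremum norm as a tool, and we prove it by the Gaussian rotation argument of Maurey and Pisier \cite{Pisier} and the argument behind Marchaud's inequality \cite{DL}.

Section \ref{prelim} fixes the setting. Section \ref{estimator} constructs a reweighted estimator, and Section \ref{rates} states the main results. Section \ref{hard} constructs the payoffs used in the lower bounds. Sections \ref{proofs} and \ref{recoveryproof} contain the remaining proofs.

\section{Preliminaries and a brief review of off-model training}\label{prelim}

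We write $a_M\lesssim b_M$ if $a_M\le Cb_M$ for all large $M$, with $C$ independent of $M$ and of the payoff. The symbol $\asymp$ means that both inequalities hold. Let $X$ be the canonical process under the $d$-dimensional Wiener measure $\PP$ on $[0,1]$, let $(\mathcal F_t)$ be its augmented filtration, and let $\|\cdot\|_q$ be the norm of $L^q(\PP)$. Let $\mathbf D$ be the space of c\`adl\`ag paths $[0,1]\to\R^d$, and let $\mathbb B_\ell$ be the closed Euclidean ball of radius $\ell$ centred at zero. We fix $L>0$ and denote by $\Lip_L$ the set of measurable $\xi:\mathbf D\to\R$ such that
\[
|\xi(0)|\le L,\qquad |\xi(x)-\xi(x')|\le L\|x-x'\|_\infty .
\]

\subsection{The control problem}
Let $\A$ be a compact metric space, let $b:\A\to\R^d$ and $c:\A\to\R$ be continuous, and set $K=\max|b|$. A control is a progressively measurable $\A$-valued process $u$. Its importance sampling weight is
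\[
r^u=\exp\Big(\int_0^1b(u_t)\cdot dX_t-\frac12\int_0^1|b(u_t)|^2dt\Big).
\]
With $\E^u[\,\cdot\,]=\E[r^u\,\cdot\,]$, we set $J(u,\xi)=\E^u[\xi(X)+\int_0^1c(u_t)dt]$ and $\V(\xi)=\inf_uJ(u,\xi)$.

The Hamiltonian $h$ is concave and $K$-Lipschitz. For $\xi\in\Lip_L$, the backward equation
\begin{equation}\label{bsde}
Y_t=\xi(X)+\int_t^1h(Z_s)\,ds-\int_t^1Z_s\cdot dX_s
\end{equation}
has a unique square integrable solution. We use three standard facts.
\begin{itemize}
\item[(P1)] $\V(\xi)=Y_0$, and a measurable choice of $u_t$ attaining the minimum in $h(Z_t)$ is optimal \cite{EPQ}.
\item[(P2)] If $Y,Y'$ correspond to two payoffs and $\tau\le1$ is constant, then $Y_0-Y_0'=\E_{\mathbb Q}[Y_\tau-Y'_\tau]$, where $\mathbb Q$ is a Girsanov transform of $\PP$ with drift bounded by $K$. This is the usual linearization \cite{EPQ}.
\item[(P3)] If the driver of a backward equation is a Lipschitz function of $z$ alone, and the terminal condition is $\ell$-Lipschitz in the supremum norm, then $|Z|\le\ell$. The bound is proved for each coordinate in \cite{CN}, and the Euclidean bound follows by rotating the frame.
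\end{itemize}

We define
\[
\Delta(z,v)=2h(z)-h(z+v)-h(z-v),\qquad
\omega_\ell(\delta)=\max_{|z|\le\ell,\ |v|\le\delta}\Delta(z,v).
\]
Then $0\le\Delta(z,v)\le2K|v|$, and $y\mapsto\Delta(z,yv)$ is nondecreasing on $[0,\infty)$. For an integer $N\ge1$,
\begin{equation}\label{fejer}
\Delta(z,Nv)=\sum_{|i|<N}(N-|i|)\,\Delta(z+iv,v),
\end{equation}
and the weights add up to $N^2$. This has two consequences. First, $\omega_\ell(C\delta)\lesssim\omega_{\ell'}(\delta)$ as $\delta\downarrow0$, for fixed $C$ and $\ell<\ell'$. Second, $\omega_L(\delta)\gtrsim\delta^2$ unless $h$ is affine on $\mathbb B_L$.

The exceptional class is the following.

\medskip
\noindent\textbf{Condition (LS):} There are $h_0\in\R$, $\beta\in\R^d$ and $\gamma\ge0$ such that $h(z)=h_0+\beta\cdot z-\frac\gamma2|z|^2$ on $\mathbb B_L$.

\subsection{Training sets}
In \cite{LOSS}, a training history is a step path whose waiting times are Brownian exit times and whose increments follow a chosen dominating law. The histories are independent, and the coefficients of the model are evaluated along them. We keep only these last two features.

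\medskip
\noindent\textbf{Assumption I$(k)$:} The training set consists of $M$ independent random elements $O^{(1)},\dots,O^{(M)}$ of $\mathbf D^k$. Their laws may differ and may depend on $(M,L,\A,b,c)$, but not on $\xi$.

\medskip
The $k$ paths of one cluster may be dependent in any way. They can be antithetic copies, or the branches of a tree. An estimator $\widehat\V$ is a measurable function of the training paths, of the values of $\xi$ on them, and of an independent random seed. We set
\[
\mathcal R_{M,k}=\inf\sup_{\xi\in\Lip_L}\E\big|\widehat\V-\V(\xi)\big|,\qquad
\mathcal L_M=\inf\sup_{\xi\in\Lip_L}\E\big[J(\hat u,\xi)-\V(\xi)\big].
\]
The first infimum is over training sets satisfying I$(k)$ and over estimators. The second is over training sets satisfying I$(1)$ and over controls $\hat u$ computed from the same kind of data. We write $\mathcal L^{\rm seq}_M$ for the second quantity when the $M$ paths may be chosen sequentially, using the seed and all earlier values of $\xi$. Only evaluations are counted, and computation is free.

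\section{Construction of the reweighted estimator}\label{estimator}

We train on independent Brownian paths and use two disjoint groups of $M'=\lfloor M/2\rfloor$ paths. The first group supplies a surrogate payoff. The next lemma is proved in Section \ref{recoveryproof}.

\begin{lemma}\label{recovery}
From the values of $\xi\in\Lip_L$ on $M'$ independent Brownian paths, one can compute an element $\hat\xi$ of a fixed countable subset of $\Lip_L$ such that $\E\|\xi-\hat\xi\|_4^4\lesssim\delta_M^4$.
\end{lemma}

Let $\hat u$ be the optimal control for $\hat\xi$ given by (P1). With the second group we form the control variate estimator
\begin{equation}\label{vhat}
\widehat\V=\V(\hat\xi)+\frac1{M'}\sum_{p=M'+1}^{2M'}r^{\hat u}(O^{(p)})\,(\xi-\hat\xi)(O^{(p)}).
\end{equation}

\begin{proposition}\label{upper}
With constants depending only on $(d,L,K)$,
\[
\E\big[J(\hat u,\xi)-\V(\xi)\big]\lesssim\omega_L(\delta_M),\qquad
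\E\big|\widehat\V-\V(\xi)\big|\lesssim\omega_L(\delta_M)+M^{-1/2}\delta_M .
\]
\end{proposition}

\begin{proof}
Condition on the first group and put $\eta=\xi-\hat\xi$. Let $(Y,Z)$ and $(\hat Y,\hat Z)$ solve \eqref{bsde} for $\xi$ and $\hat\xi$. Set $\zeta=Z-\hat Z$ and $\hat B=X-\int_0^\cdot b(\hat u_t)dt$. Then
\[
Y_t-\hat Y_t=\eta-\int_t^1\Gamma_s\,ds-\int_t^1\zeta_s\cdot d\hat B_s,\qquad
\Gamma=h(\hat Z)+b(\hat u)\cdot\zeta-h(Z).
\]
Since $b(\hat u)$ is a supergradient of $h$ at $\hat Z$, we have $0\le\Gamma\le2K|\zeta|$. Since $J(\hat u,\xi)=\V(\hat\xi)+\E^{\hat u}\eta$,
\begin{equation}\label{regret}
J(\hat u,\xi)-\V(\xi)=\E^{\hat u}\int_0^1\Gamma_t\,dt .
\end{equation}
It\^o's formula for $e^{8K^2t}(Y_t-\hat Y_t)^2$ gives
\[
\E^{\hat u}\int_0^1|\zeta_t|^2dt\le2e^{8K^2}\E^{\hat u}\eta^2\le C\|\eta\|_4^2 .
\]

We next bound $\Gamma$ pointwise where $\zeta\neq0$. Let $N=\lceil|\zeta|/\delta_M\rceil$, $v=\zeta/N$ and $a_i=h(\hat Z+iv)-h(\hat Z+(i-1)v)$. The supergradient inequality gives $a_0\ge b(\hat u)\cdot v$. By (P3), the segment from $\hat Z$ to $Z$ lies in $\mathbb B_L$. Hence $a_i-a_{i+1}=\Delta(\hat Z+iv,v)\le\omega_L(\delta_M)$ for $0\le i<N$. Summing $a_1,\dots,a_N$, we find
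\[
\Gamma\le N^2\omega_L(\delta_M)\le2\big(1+|\zeta|^2/\delta_M^2\big)\,\omega_L(\delta_M).
\]
The first bound now follows from \eqref{regret} and Lemma \ref{recovery}. Given the first group, $\widehat\V$ has mean $J(\hat u,\xi)$ and variance at most $\|r^{\hat u}\|_4^2\|\eta\|_4^2/M'$. This gives the second bound.
\end{proof}

\begin{remark}
Neither the sample nor $\hat\xi$ depends on $(b,c)$. As in \cite{LOSS}, a recalibration of the model needs no new paths and no new evaluations of $\xi$.
\end{remark}

\section{Rates of convergence}\label{rates}

\begin{theorem}[Independent paths]\label{thvalue}
\leavevmode
\begin{itemize}
\item[(a)] If (LS) fails, then for every $0\le\ell<L$,
\[
\omega_\ell(\delta_M)+\delta_M^2\ \lesssim\ \mathcal R_{M,1}\ \lesssim\ \omega_L(\delta_M).
\]
\item[(b)] If (LS) holds, then $\mathcal R_{M,1}\asymp M^{-1/2}\delta_M$.
\end{itemize}
\end{theorem}

\begin{theorem}[Clusters]\label{thcluster}
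Fix $k\ge1$.
\begin{itemize}
\item[(a)] If $h$ is not a polynomial on $\mathbb B_L$, then $\mathcal R_{M,k}\gtrsim\delta_M^2$.
\item[(b)] Suppose that $\Delta(z,ye)\asymp y^q$ as $y\downarrow0$, for some $|z|<L$, some unit vector $e$ and some $q\in[1,2)$. Then $\mathcal R_{M,k}\gtrsim\delta_M^q$.
\end{itemize}
In particular, $\mathcal R_{M,k}\asymp(\log M)^{-3}$ if $h$ has a Lipschitz gradient and is not a polynomial on $\mathbb B_L$. If $h$ fails to be differentiable at an interior point of $\mathbb B_L$, then $\mathcal R_{M,k}\asymp(\log M)^{-3/2}$.
\end{theorem}

\begin{theorem}[Controls]\label{thcontrol}
For every $0\le\ell<L$,
\[
\omega_\ell(\delta_M)\ \lesssim\ \mathcal L_M^{\rm seq}\ \le\ \mathcal L_M\ \lesssim\ \omega_L(\delta_M).
\]
\end{theorem}

The table gives the exact orders in four examples, all with $b(a)=a-\theta$ for a fixed $\theta$. The first has the dynamics of the model-risk experiment in \cite{LOSS}, with unit volatility. In the third, $\Sigma$ is positive definite and not a multiple of the identity. In the first two rows, $\mathcal R_{M,k}$ has the same order for every fixed $k$.

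\begin{center}
\begin{tabular}{llll}
\toprule
$\A$ & $c(a)$ & $\mathcal R_{M,1}$ & $\mathcal L_M$\\
\midrule
$[-1,1]$ & $0$ & $(\log M)^{-3/2}$ & $(\log M)^{-3/2}$\\
$\mathbb B_R$, $0<R<L$ & $|a|^2/2$ & $(\log M)^{-3}$ & $(\log M)^{-3}$\\
$\mathbb B_R$, $R>0$ & $a^\top\Sigma a/2$ & $(\log M)^{-3}$ & $(\log M)^{-3}$\\
$\mathbb B_R$, $R\ge L$ & $|a|^2/2$ & $M^{-1/2}(\log M)^{-3/2}$ & $(\log M)^{-3}$\\
\bottomrule
\end{tabular}
\end{center}

\begin{remark}
In \cite{LOSS} the payoff is terminal and the memory sits in the coefficients. Theorem \ref{thcluster} applies to that formulation too, when $b$ and $c$ are Lipschitz. Its proof uses payoffs $z\cdot x(1)+\eta(x)$, where $z$ is known and $\eta$ is bounded, Lipschitz and determined by the path on $[0,\frac12]$. Add a coordinate
\[
dX^0_t=\big[c(u_t)+8(t-\tfrac12)^+\eta(X)\big]dt,\qquad X^0_0=0 .
\]
We obtain a path-dependent equation with Lipschitz coefficients, and the terminal payoff $z\cdot X_1+X_1^0$ has value $\V(\xi)$. The weak and strong formulations agree here, because piecewise constant controls are dense in both and can be converted from one to the other. Evaluating the coefficients along a history reveals at most one value of $\eta$. The lower bounds therefore hold for every mesh, training law and network, with $M$ the total number of independent histories.
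\end{remark}

\begin{remark}
We do not treat controlled volatility, or clusters whose size grows with $M$. For $k\ge2$ we also leave open the order of $\mathcal R_{M,k}$ when $h$ is a polynomial violating (LS).
\end{remark}

\section{Construction of indistinguishable payoffs}\label{hard}

A short initial piece of the path selects one of many cells. Each cell carries its own small payoff, which depends on the path in a later time window.

\subsection{Cells and profiles}\label{cells}
Fix $k\ge1$ and $\tau\in(0,\frac14]$. Let $n$ be the least integer with $\tau2^n\ge k^2M^3$, and put $\varepsilon=(\tau/n)^{3/2}$. For fixed $k$ and $\tau$ we have $\varepsilon\asymp\delta_M$. For $x\in\mathbf D$ and $1\le l\le n$, let $d_l(x)$ be the increment of the first coordinate of $x$ over $[(l-1)\tau/n,l\tau/n]$. With $\operatorname{sgn}0=1$, the \emph{cell} and the \emph{cut-off} of $x$ are
\[
s(x)=(\operatorname{sgn}d_l(x))_{l\le n}\in\{\pm1\}^n,\qquad
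\chi(x)=\min\big\{1,\ \varepsilon^{-1}\min_l|d_l(x)|\big\}.
\]
Under $\PP$, the cell $s(X)$ is uniform and independent of $\chi(X)$. Moreover,
\begin{equation}\label{cutoff}
\PP\big(\chi(X)<1\big)\le n\cdot2\varepsilon\,(2\pi\tau/n)^{-1/2}\le\tau .
\end{equation}

Let $W$ be a scalar Brownian motion on $[0,1]$. A \emph{profile} is a $1$-Lipschitz functional $\Psi$ of a scalar path such that $|\Psi|\le1$ and $\E\Psi(W)=0$. We write $\Psi(W)=\int_0^1Z_t^\Psi dW_t$. By (P3), $|Z^\Psi|\le1$.

Choose unit vectors $e_1,e_2$, points $z_1,z_2$ and positive numbers $\kappa,\rho,\tau'$ such that
\begin{equation}\label{param}
|z_1|\le L-6\kappa,\qquad|z_2-z_1|\le\kappa,\qquad\rho\le\kappa,\qquad\tau'\le\tau,\qquad\rho\sqrt{\tau'}\le\kappa\varepsilon .
\end{equation}
For $j=1,2$, let $\beta_j$ be a supergradient of $h$ at $z_j$, and set
\[
\Gamma_j(y)=h(z_j)+y\,\beta_j\cdot e_j-h(z_j+ye_j).
\]
This function is nonnegative, convex and $2K$-Lipschitz, and $\Gamma_j(y)+\Gamma_j(-y)=\Delta(z_j,ye_j)$. Window $j$ is the interval $[\frac j4,\frac j4+\tau']$. We place a profile in it by setting
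\[
F_{j,\Psi}(x)=\rho\sqrt{\tau'}\,\Psi(w),\qquad
w(t)=\frac{e_j\cdot\big(x(\frac j4+\tau't)-x(\frac j4)-\beta_j\tau't\big)}{\sqrt{\tau'}} .
\]
Given $j$ and one profile $\Psi_s$ for each cell, define
\begin{equation}\label{payoff}
\xi(x)=\xi_0(x)+\chi(x)F_{j,\Psi_{s(x)}}(x),\qquad
\xi_0(x)=z_1\cdot x(\tfrac12)+z_2\cdot\big(x(1)-x(\tfrac12)\big).
\end{equation}
Finally, put
\[
G_j(\Psi)=\tau'\,\E\int_0^1\Gamma_j(\rho Z^\Psi_t)\,dt,\qquad
g^*=\tau'\max_{j=1,2}\Delta(z_j,\rho e_j),
\]
so that $0\le G_j(\Psi)\le g^*$.

\begin{lemma}\label{valuelemma}
The payoff \eqref{payoff} belongs to $\Lip_L$. Let $S$ be a set of at least $(1-\tau)2^n$ cells, and let $\xi'$ be obtained from $\xi$ by replacing $\Psi_s$ with $0$ for all $s\in S$. Then $0\le\V(\xi')-\V(\xi)\le g^*$ and
\[
\Big|\V(\xi')-\V(\xi)-\frac1{|S|}\sum_{s\in S}G_j(\Psi_s)\Big|\le C_1\sqrt\tau\,g^*,
\]
where $C_1$ depends only on $K$.
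\end{lemma}

\begin{proof}
The Lipschitz constant of $\xi_0$ is at most $|z_2|+|z_1-z_2|\le L-4\kappa$. Let $\eta=\xi-\xi_0$. The function $F_{j,\Psi}$ is bounded by $\kappa\varepsilon$ and is $2\kappa$-Lipschitz, while $\chi$ is $2/\varepsilon$-Lipschitz. Thus $\eta$ is $4\kappa$-Lipschitz on each cell. If $s(x)$ and $s(x')$ differ in position $l$, then
\[
|\eta(x)|+|\eta(x')|\le\kappa\big(|d_l(x)|+|d_l(x')|\big)=\kappa|d_l(x)-d_l(x')|\le2\kappa\|x-x'\|_\infty .
\]
As $\xi(0)=0$, we conclude that $\xi\in\Lip_L$.

Let $(Y^0,Z^0)$ solve \eqref{bsde} for $\xi_0$. Then $Z^0=z_1$ on $[0,\frac12]$ and $Z^0=z_2$ afterwards. We now work conditionally on $\mathcal F_\tau$, so that $\chi=\chi(X)$ and $\Psi=\Psi_{s(X)}$ are fixed. On window $j$, the process $B_t=e_j\cdot(X_t-X_{j/4}-\beta_j(t-\frac j4))$ is a scalar Brownian motion under an equivalent measure, with expectation $\widetilde\E$. Solve on this window the scalar equation
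\[
dy_t=\Gamma_j(\zeta_t)\,dt+\zeta_t\,dB_t,\qquad y_{j/4+\tau'}=\chi F_{j,\Psi}(X).
\]
Extend $y$ to $[\tau,1]$ by constants and $\zeta$ by zero. On the window,
\[
dy_t=-\big[h(z_j+\zeta_te_j)-h(z_j)\big]dt+\zeta_te_j\cdot dX_t .
\]
Hence $(Y^0+y,Z^0+\zeta e_j)$ solves \eqref{bsde} for $\xi$ on $[\tau,1]$. Since the profile is centred,
\[
Y_\tau=Y^0_\tau-g,\qquad g=\widetilde\E\int\Gamma_j(\zeta_t)\,dt ,
\]
where integrals are over the window. The terminal value of $y$ is a $\rho$-Lipschitz functional of $B$. By (P3), $|\zeta|\le\rho$, and so $\int\Gamma_j(\zeta_t)dt$ and $g$ both lie in $[0,g^*]$.

Suppose that $\chi=1$, and put $\zeta'_t=\rho Z^\Psi_{(t-j/4)/\tau'}$. Then $F_{j,\Psi}(X)=\int\zeta'\,dB$, which gives
\[
\int(\zeta'_t-\zeta_t)\,dB_t=\int\Gamma_j(\zeta_t)\,dt-g .
\]
It\^o's isometry yields $\widetilde\E\int|\zeta'_t-\zeta_t|^2dt\le(g^*)^2$. As $\Gamma_j$ is $2K$-Lipschitz,
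\begin{equation}\label{picard}
|g-G_j(\Psi)|\le2K\sqrt{\tau'}\,g^*\qquad\text{on }\{\chi=1\}.
\end{equation}

By (P2), $\V(\xi')-\V(\xi)=\E_{\mathbb Q}[g\,\mathbf 1_{\{s(X)\in S\}}]\in[0,g^*]$. The integrand is $\mathcal F_\tau$-measurable, so replacing $\mathbb Q$ by $\PP$ costs at most $(e^{K^2\tau}-1)^{1/2}g^*$. By \eqref{cutoff} and \eqref{picard}, replacing $g$ by $G_j(\Psi_{s(X)})$ then costs at most $(\tau+2K\sqrt\tau)g^*$. This leaves $2^{-n}\sum_{s\in S}G_j(\Psi_s)$, which is within $\tau g^*$ of the average over $S$.
\end{proof}

\subsection{From profiles to lower bounds}
A \emph{hypothesis} is a pair $(j,\Psi)$ of a window and a random profile. Its \emph{gain} is $\E G_j(\Psi)$. Two hypotheses are \emph{$k$-indistinguishable} if, for all $x_1,\dots,x_k\in\mathbf D$, the vector $(F_{j,\Psi}(x_i))_{i\le k}$ has the same law under both.

\begin{lemma}\label{reduction}
If two $k$-indistinguishable hypotheses have gains $G$ and $G'$, then
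\begin{equation}\label{redvalue}
2\mathcal R_{M,k}\ge|G-G'|-\big(2C_1\sqrt\tau+M^{-1}\big)g^* .
\end{equation}
If a hypothesis has gain $G$, and $\Psi$ and $-\Psi$ have the same law, then
\begin{equation}\label{redcontrol}
\mathcal L_M^{\rm seq}\ge G-C_1\sqrt\tau\,g^* .
\end{equation}
\end{lemma}

\begin{proof}
Fix a training set satisfying I$(k)$. Let $m(s)$ be the expected number of clusters having a path in the cell $s$, so that $\sum_sm(s)\le kM$. The deterministic set $S=\{s:m(s)\le1/(kM^2)\}$ omits at most $k^2M^3\le\tau2^n$ cells. By independence, the probability that two different clusters meet the same cell of $S$ is at most
\[
\sum_{s\in S}m(s)^2\le M^{-1}.
\]

Each hypothesis defines a prior on the payoffs \eqref{payoff}: the cells of $S$ receive independent copies of $\Psi$, and the other cells receive the zero profile. Outside the event above, every cell of $S$ contains at most $k$ training paths. Given such paths, the observed values have the same law under both priors. The two laws of the data are therefore within $M^{-1}$ in total variation.

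By Lemma \ref{valuelemma}, applied with $\xi'=\xi_0$, the value $\V(\xi)$ lies in $[\V(\xi_0)-g^*,\V(\xi_0)]$. We may project $\widehat\V$ onto this interval, and then its means under the two priors differ by at most $g^*/M$. By the same lemma, the two means of $\V(\xi)$ differ by at least $|G-G'|-2C_1\sqrt\tau g^*$. The triangle inequality gives \eqref{redvalue}.

For \eqref{redcontrol}, give independent copies of $\Psi$ to all cells. Let $S$ now be the random set of cells containing none of the $M$ chosen paths. Let $\mathcal G$ be generated by the seed, these paths and the profiles of their cells. Given $\mathcal G$, the profiles in $S$ are still independent copies of $\Psi$, while $\hat u$ and $\xi'$ are known. Since $J$ is affine in the payoff and $\Psi$ is symmetric,
\[
\E[J(\hat u,\xi)\mid\mathcal G]=J(\hat u,\xi')\ge\V(\xi').
\]
The mean loss is thus at least $\E[\V(\xi')-\V(\xi)]$. As $S$ omits at most $M\le\tau2^n$ cells, Lemma \ref{valuelemma} completes the proof.
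\end{proof}

\section{Proofs of Theorems \ref{thvalue}, \ref{thcluster} and \ref{thcontrol}}\label{proofs}

Proposition \ref{upper} gives all the upper bounds except that of Theorem \ref{thvalue}(b). Indeed, $\mathcal R_{M,k}\le\mathcal R_{M,1}$, and $\omega_L(\delta_M)\gtrsim\delta_M^2\gtrsim M^{-1/2}\delta_M$ when (LS) fails.

\subsection{Proof of Theorem \ref{thvalue}(a)}\label{proofa}
Let $\Phi$ be the standard normal distribution function, let $U$ be uniform on $[0,1]$, and set
\[
\Psi(w)=\tfrac13\cos\big(2\pi(\Phi(w(1))+U)\big).
\]
For each value of $U$ this is a profile, because $\Phi(W_1)$ is uniform and $\sqrt{2\pi}\le3$. The law of $\Psi(w)$ does not depend on $w$. Hence $(1,\Psi)$ and $(2,\Psi)$ are $1$-indistinguishable. Also, $\Psi$ and $-\Psi$ have the same law.

Let $\nu$ be the law of $Z_t^\Psi$ when $U$, $W$ and a uniform time $t$ are drawn independently. It is symmetric, is supported in $[-1,1]$, and has second moment $1/18$. Fix an integer $N$ such that $c_0=\nu(|y|\ge1/N)>0$. We take $\tau'=\tau$ and $\rho=\kappa\varepsilon/\sqrt\tau\asymp\delta_M$. The two gains are
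\begin{equation}\label{gains}
\overline G_j=\frac\tau2\int\Delta(z_j,\rho ye_j)\,\nu(dy),\qquad j=1,2 .
\end{equation}

Choose $\ell<\ell'<\ell''<L$ so that $h$ is not of the form in (LS) on $\mathbb B_{\ell'}$. This is possible, since otherwise (LS) would hold by continuity. Put $\kappa=(L-\ell'')/6$. By Alexandrov's theorem, $h$ has a second order expansion at almost every point. At such a \emph{regular} point,
\[
\Delta(z,ye)=\gamma(z,e)y^2+o(y^2),\qquad\gamma(z,e)=-e^\top D^2h(z)e .
\]

\medskip
\noindent\emph{Case 1: $\omega_{\ell'}(y)/y^2\to\infty$ as $y\downarrow0$.}
Let $(z_1,e_1)$ maximize $(\ell''-|z|)\Delta(z,\rho e/N)$ over $|z|\le\ell''$ and $|e|=1$, and put $\Delta_0=\Delta(z_1,\rho e_1/N)$. The maximum is at least $(\ell''-\ell')\omega_{\ell'}(\rho/N)$. Therefore
\[
\Delta_0\gtrsim\omega_{\ell'}(\rho/N)\gtrsim\omega_\ell(\delta_M),\qquad(\ell''-|z_1|)\Delta_0/\rho^2\to\infty .
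\]
In particular $\rho^2=o(\Delta_0)$. Since $\Delta_0\le2K\rho$, we also have $\ell''-|z_1|\ge2\rho$ for large $M$. Maximality then gives $\Delta(z,\rho e_1/N)\le2\Delta_0$ whenever $|z-z_1|\le\rho$. By \eqref{fejer},
\[
\Delta(z_1,\rho e_1)\le2N^2\Delta_0 .
\]

Fix, independently of $M$, a finite set of regular points that comes within $\kappa$ of every point of $\mathbb B_{\ell''}$. Pick $z_2$ in it with $|z_2-z_1|\le\kappa$, and pick any $e_2$. Then \eqref{param} holds, and $\Delta(z_2,\rho e_2)=O(\rho^2)=o(\Delta_0)$. For large $M$ we thus have
\[
\overline G_1\ge\tfrac12c_0\tau\Delta_0,\qquad\overline G_2=o(\Delta_0),\qquad g^*\le2N^2\tau\Delta_0 .
\]
Fix $\tau$ so small that $4N^2C_1\sqrt\tau\le c_0/4$. Then \eqref{redvalue} yields $\mathcal R_{M,1}\gtrsim\Delta_0\gtrsim\omega_\ell(\delta_M)+\delta_M^2$.

\medskip
\noindent\emph{Case 2: $\omega_{\ell'}(y_i)\le Cy_i^2$ along a sequence $y_i\downarrow0$.}
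For each unit vector $e$, the functions $\Delta(\cdot,y_ie)/y_i^2$ are bounded by $C$ on $\mathbb B_{\ell'}$ and converge to $-\partial_e^2h$ as distributions. So $\nabla h$ is Lipschitz in the interior of $\mathbb B_{\ell'}$, and $\omega_\ell(\delta_M)\lesssim\delta_M^2$.

There are regular interior points $z_1,z_2$ of $\mathbb B_{\ell'}$ and unit vectors $e_1,e_2$ such that
\[
|z_1-z_2|\le\kappa,\qquad\gamma_1:=\gamma(z_1,e_1)>\gamma_2:=\gamma(z_2,e_2).
\]
Otherwise, chaining through the dense set of regular points shows that $D^2h$ is almost everywhere one fixed multiple of the identity. As $\nabla h$ is Lipschitz, this contradicts the choice of $\ell'$. By \eqref{gains},
\[
\overline G_j=\tau\rho^2\big(\gamma_j/36+o(1)\big),\qquad g^*=\tau\rho^2\big(\gamma_1+o(1)\big).
\]
For a small fixed $\tau$, \eqref{redvalue} yields $\mathcal R_{M,1}\gtrsim\rho^2\asymp\delta_M^2$. \qed

\subsection{Proof of Theorem \ref{thcontrol}}
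Take any $\ell<\ell'<\ell''<L$, and apply \eqref{redcontrol} to the hypothesis $(1,\Psi)$ of Section \ref{proofa}, with $(z_2,e_2)=(z_1,e_1)$. In Case 1, the same choices give $\mathcal L_M^{\rm seq}\gtrsim\Delta_0\gtrsim\omega_\ell(\delta_M)$.

Consider Case 2. If $h$ is affine on $\mathbb B_{\ell'}$, then $\omega_\ell(\delta_M)=0$ for large $M$. Otherwise some regular interior point has $\gamma_1=\gamma(z_1,e_1)>0$. A small fixed $\tau$ then gives $\mathcal L_M^{\rm seq}\gtrsim\delta_M^2\gtrsim\omega_\ell(\delta_M)$. \qed

\subsection{Proof of Theorem \ref{thcluster}}
A cluster can detect which window is used. We therefore use window $1$ in both hypotheses, take $(z_2,e_2)=(z_1,e_1)$, and hide a parity instead. Since $\mathcal R_{M,k}$ is nonincreasing in $k$, we may assume that $k$ is even.

For $0\le i\le k$, let $\phi_i(y)$ be the distance from $y$ to $\R\setminus(i,i+1)$. For $\sigma\in\{\pm1\}^{k+1}$ define
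\[
\Psi^i(w)=\tfrac13\tanh\big(w(\tfrac12)\big)\,\phi_i\big(w(1)-w(\tfrac12)\big),\qquad
\Psi^\sigma=\sum_{i=0}^k\sigma_i\Psi^i .
\]
These are profiles. In the two hypotheses, $\sigma$ is uniform on $\{\prod_i\sigma_i=1\}$ and on $\{\prod_i\sigma_i=-1\}$, respectively. Each value $\Psi^\sigma(w)$ involves at most one sign, and any $k$ of the signs are independent and uniform in both cases. Hence the hypotheses are $k$-indistinguishable.

Write $Z^i=Z^{\Psi^i}$, and define a signed measure $\mu$ on $[-1,1]$ by
\[
\int f\,d\mu=2^{-k}\sum_\sigma\Big(\prod_i\sigma_i\Big)\,\E\int_0^1f\Big(\sum_i\sigma_iZ_t^i\Big)dt .
\]
The difference of the gains is
\begin{equation}\label{gaindiff}
G-G'=\tau'\int\Gamma_1(\rho y)\,\mu(dy).
\end{equation}
Expanding powers shows that $\mu$ annihilates polynomials of degree at most $k$, and that
\[
\int y^{k+1}\mu(dy)=2\,(k+1)!\ \E\int_0^1\prod_{i=0}^kZ_t^i\,dt .
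\]
This moment is positive. For $t<\frac12$, every $Z_t^i$ is positive, because $\tanh'>0$ and $\E\phi_i(W_1-W_{1/2})>0$. For $t>\frac12$, the product equals $\tanh^{k+1}(W_{1/2})$ times a variable independent of $W_{1/2}$. It has mean zero because $k+1$ is odd.

We deduce the following property.
\begin{itemize}
\item[$(*)$] If $f$ is continuous on an open interval $I$ and is not a polynomial of degree at most $k$, then there are arbitrarily small $\lambda>0$, and points $y_0$ with $y_0\pm\lambda\in I$, such that $\int f(y_0+\lambda y)\,\mu(dy)\ne0$.
\end{itemize}
Indeed, suppose these integrals vanish for all small $\lambda$. Integrate them in $y_0$ against a test function, divide by $\lambda^{k+1}$ and let $\lambda\downarrow0$. We get $f^{(k+1)}=0$ as a distribution on $I$, a contradiction.

\medskip
\noindent\emph{Proof of (a).}
For some $\ell<L$, the function $h$ is not a polynomial of degree at most $k$ on $\mathbb B_\ell$. Then $\partial_e^{k+1}h$ is a nonzero distribution in the interior of this ball for some unit vector $e$. So $h$ is not such a polynomial on some chord with direction $e$. Put $\kappa=(L-\ell)/6$ and $e_1=e$. By $(*)$, there are $z_1\in\mathbb B_\ell$ and $\rho\le\kappa$, both independent of $M$, with
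\[
c_1:=\Big|\int h(z_1+\rho ye)\,\mu(dy)\Big|>0 .
\]
As $\mu$ annihilates affine functions, \eqref{gaindiff} gives $|G-G'|=c_1\tau'$. Also $g^*\le2K\rho\tau'$. Fix $\tau$ with $4KC_1\rho\sqrt\tau\le c_1/2$, and take $\tau'=(\kappa\varepsilon/\rho)^2$. Then \eqref{param} holds for large $M$, and \eqref{redvalue} gives $\mathcal R_{M,k}\gtrsim\tau'\asymp\delta_M^2$.

\medskip
\noindent\emph{Proof of (b).}
Suppose that $\mathcal R_{M,k}/\delta_M^q\to0$ along a subsequence. Let $\beta$ be a supergradient of $h$ at $z$, and set
\[
f_M(y)=\delta_M^{-q}\big[h(z)+\delta_My\,\beta\cdot e-h(z+\delta_Mye)\big].
\]
These functions are nonnegative and convex, and $f_M(y)+f_M(-y)=\delta_M^{-q}\Delta(z,\delta_Mye)$. They are therefore locally bounded, uniformly in large $M$. Along a further subsequence they converge locally uniformly to a function $f$ with $f(y)+f(-y)\asymp|y|^q$ on all of $\R$. Since $1\le q<2$, the limit is not a polynomial. By $(*)$ there are $y_0$ and $\lambda$ with $c_1:=|\int f(y_0+\lambda y)\mu(dy)|>0$.

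Take $\kappa=(L-|z|)/7$, $z_1=z+\delta_My_0e$, $e_1=e$ and $\rho=\lambda\delta_M$. The function $y\mapsto\Gamma_1(\rho y)$ differs from $\delta_M^qf_M(y_0+\lambda y)$ by an affine function. Along the subsequence,
\[
|G-G'|=\tau'\delta_M^q\big(c_1+o(1)\big),\qquad
g^*\le\tau'\delta_M^q\big(f(y_0+\lambda)+f(y_0-\lambda)+o(1)\big).
\]
Fix $\tau$ small in terms of $C_1$ and these constants. Take $\tau'=\min\{\tau,(\kappa\varepsilon/\rho)^2\}$, which is bounded away from zero. Then \eqref{param} holds for large $M$, and \eqref{redvalue} gives $\mathcal R_{M,k}\gtrsim\delta_M^q$ along the subsequence. This is a contradiction.

Finally, a concave function that is not differentiable at $z$ satisfies the assumption of (b) there with $q=1$. Moreover $\omega_L(\delta)\le2K\delta$ always, and $\omega_L(\delta)\lesssim\delta^2$ if $\nabla h$ is Lipschitz. This gives the last two assertions. \qed

\subsection{Proof of Theorem \ref{thvalue}(b)}
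Let $\psi(y)=\int_0^ye^{-\gamma t}dt$ and $r^\beta=\exp(\beta\cdot X_1-|\beta|^2/2)$. By (LS), (P3) and It\^o's formula, $\psi(Y_t-h_0(1-t))$ is a martingale under $r^\beta\cdot\PP$. This gives the classical logarithmic transform
\[
\psi\big(\V(\xi)-h_0\big)=\E[r^\beta\psi(\xi)]=:I(\xi).
\]
The values $\V(\xi)-h_0$ stay in a bounded interval, on which $\psi$ is bi-Lipschitz. It suffices to find the minimax error for $I(\xi)$.

For the upper bound, add to $I(\hat\xi)$ the average of $r^\beta(\psi(\xi)-\psi(\hat\xi))$ over the second group of paths. Given the first group, this estimator is unbiased, with variance at most
\[
\big\|r^\beta e^{\gamma L(1+\|X\|_\infty)}\big\|_4^2\,\|\xi-\hat\xi\|_4^2/M' .
\]
Lemma \ref{recovery} gives the order $M^{-1/2}\delta_M$.

The lower bound is Bakhvalov's argument, as used in \cite{CDMR}. Define $\varepsilon$, $s$ and $\chi$ as in Section \ref{cells}, but with $\tau=\frac14$, with $n=\lceil\log_2(2M)\rceil$, and for the path $x(t)-\beta t$. For independent uniform signs $\sigma_s$, the payoff $\xi(x)=\frac L2\varepsilon\chi(x)\sigma_{s(x)}$ is in $\Lip_L$, by the computation in Lemma \ref{valuelemma}. It satisfies
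\[
I(\xi)=a_0+a_12^{-n}\sum_s\sigma_s ,
\]
where $a_0,a_1$ are deterministic and $a_1\gtrsim\varepsilon$ by \eqref{cutoff}. At least $2^{n-1}$ signs are unobserved. By symmetry and Khintchine's inequality, the mean error is at least a constant times $\varepsilon2^{-n/2}\asymp M^{-1/2}\delta_M$. \qed

\section{Proof of Lemma \ref{recovery}}\label{recoveryproof}

In this section constants depend only on $d$, $L$ and the exponent $q$ below. We use the L\'evy--Ciesielski expansion $X=\sum_{j\ge0}\sum_{i\in I_j}\mathsf g_i\varphi_i$. The $\mathsf g_i$ are independent standard normal variables, $|I_j|\le d2^j$, and
\[
\Big\|\sum_{i\in I_j}y_i\varphi_i\Big\|_\infty\le\sqrt d\,2^{-j/2}\max_{i\in I_j}|y_i| .
\]
Let $(H_\alpha)$ be the orthonormal basis of $L^2(\PP)$ formed by products of Hermite polynomials in the $\mathsf g_i$. Fix an integer $J\ge0$ and set
\[
\delta=2^{-3J/2},\qquad w_j=2^{j/2-|j-J|/4},\qquad\lambda_\alpha=\sum_jw_j\sum_{i\in I_j}\alpha_i^{1/4}.
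\]
Note that $\sum_jw_j2^{-j/2}$ is bounded uniformly in $J$.

For $t>0$, let $S_i$ be independent positive stable variables with $\E e^{-aS_i}=\exp(-tw_ja^{1/4})$ for $i\in I_j$. Let $\mathsf g'$ be an independent copy of $\mathsf g$, and define
\[
\mathsf g_i^t=e^{-S_i}\mathsf g_i+(1-e^{-2S_i})^{1/2}\mathsf g_i',\qquad P_tf=\E[f(\mathsf g^t)\mid\mathsf g].
\]
Then $P_t$ is a contraction on every $L^q(\PP)$, and Mehler's formula gives $P_tH_\alpha=e^{-t\lambda_\alpha}H_\alpha$.

\begin{lemma}\label{jackson}
For $q\ge2$, $t>0$ and $\eta\in\Lip_{2L}$, we have $\|(1-P_t)^2\eta\|_q\le Ct$.
\end{lemma}

\begin{proof}
For a function $f$ of finitely many coordinates, let $[f]$ be its Lipschitz constant for the norm $\sum_j2^{-j/2}\max_{i\in I_j}|y_i|$. Then $[P_tf]\le[f]$, and $\sum_{i\in I_j}|\partial_if|\le2^{-j/2}[f]$ almost everywhere. Composing $\eta$ with partial sums of the expansion gives functions with $[f]\le2L\sqrt d$ that converge to $\eta$ in $L^q$. It is enough to treat such functions.

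\emph{Step 1.} Let $F=f|f|^{q-1}$. Pass from $\mathsf g$ to $\mathsf g^t$ one coordinate at a time. Move coordinate $i$ along $\mathsf g_i\cos\vartheta+\mathsf g_i'\sin\vartheta$, for $0\le\vartheta\le\vartheta_i:=\arccos e^{-S_i}$. Given the stable variables, the current vector is standard Gaussian, and the velocity is a standard normal variable independent of it. Hence
\[
\E|F(\mathsf g)-F(\mathsf g^t)|\le\sum_i\E\vartheta_i\ \E|\partial_iF(\mathsf g)| .
\]
We have $\vartheta_i\le2\min(\sqrt{S_i},1)$. For $i\in I_j$,
\[
(1-e^{-1})\PP(S_i>y^2)\le1-\E e^{-S_i/y^2}\le tw_jy^{-1/2}.
\]
Integrating over $y\in(0,1)$ gives $\E\vartheta_i\le Ctw_j$. We also have $|\partial_iF|=q|f|^{q-1}|\partial_if|$ and $|f(\mathsf g)-f(\mathsf g^t)|^q\le2^{q-1}|F(\mathsf g)-F(\mathsf g^t)|$. By Jensen's inequality,
\begin{equation}\label{interp}
\|(1-P_t)f\|_q^q\le Ct\,[f]\,\|f\|_q^{q-1}.
\end{equation}

\emph{Step 2.} Put $f_t=(1-P_t)^2f$ and $m(t)=\|f_t\|_q/t$. Since $P_{2t}=P_t^2$,
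\[
4f_t=f_{2t}+(3+P_t)(1-P_t)f_t .
\]
Apply \eqref{interp} to $f_t$, which satisfies $[f_t]\le4[f]$. With Young's inequality we obtain
\[
m(t)\le\tfrac12m(2t)+Cm(t)^{1-1/q}\le\tfrac12m(2t)+\tfrac14m(t)+C' .
\]
Thus $m(t)\le\frac23m(2t)+\frac43C'$. As $m(t)\le4\|f\|_q/t\to0$ when $t\to\infty$, iteration gives $m(t)\le4C'$.
\end{proof}

Let $\Lambda=\{\alpha:\lambda_\alpha\le1/\delta\}$, and let $\Pi$ be the orthogonal projection onto the span of $\{H_\alpha:\alpha\in\Lambda\}$.

\begin{lemma}\label{stability}
We have $|\Lambda|\le\exp(C_22^J)$. Moreover, for $\eta\in\Lip_{2L}$,
\[
\|\eta\|_4^4\le C\big(\delta^4+\delta^{-2}\|\Pi\eta\|_2^2\big).
\]
\end{lemma}

\begin{proof}
Put $v_j=2^{-J/2}w_j$. Since $2^{-J/2}\lambda_\alpha\le2^J$ on $\Lambda$,
\[
\log|\Lambda|\le2^J+\log\sum_\alpha e^{-2^{-J/2}\lambda_\alpha}
\le2^J+\sum_jd2^j\log\sum_{a\ge0}e^{-v_ja^{1/4}} .
\]
For $j\ge J$ we have $v_j=2^{(j-J)/4}\ge1$, and the last logarithm is at most $Ce^{-v_j}$. For $j<J$ the inner sum is at most $Cv_j^{-4}=C2^{3(J-j)}$. Summing over $j$ proves the first claim.

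Outside $\Lambda$, the eigenvalues of $(1-P_\delta)^2$ are at least $(1-e^{-1})^2$. So $\|\eta-\Pi\eta\|_2\le C\delta$ by Lemma \ref{jackson}. For $y\ge1$, take $t=\delta\sqrt y$ and write
\[
\eta=(1-P_t)^2\eta+(2P_t-P_{2t})\eta .
\]
The first term has $L^{10}$ norm at most $C\delta\sqrt y$. The eigenvalues of $2P_t-P_{2t}$ lie in $[0,1]$, and are at most $2e^{-\sqrt y}$ outside $\Lambda$. The second term therefore has squared $L^2$ norm at most $\|\Pi\eta\|_2^2+C\delta^2e^{-2\sqrt y}$. Markov's inequality gives
\[
\PP(|\eta|>y\delta)\le Cy^{-5}+C(y\delta)^{-2}\|\Pi\eta\|_2^2 .
\]
Integrating against $4\delta^4y^3dy$ over $[1,\delta^{-2}]$ bounds $\E\min(|\eta|,\delta^{-1})^4$ by the asserted quantity. The remainder satisfies $\E[\eta^4;|\eta|>\delta^{-1}]\le\delta^4\E\eta^8\le C\delta^4$.
\end{proof}

\noindent\textbf{Proof of Lemma \ref{recovery}:}
Let $J$ be the largest integer with $\exp(C_22^J)\le\sqrt{M'}$, so that $\delta\asymp\delta_M$. With $R=(M')^{1/8}$, estimate $a_\alpha(\xi)=\E[\xi H_\alpha]$ for $\alpha\in\Lambda$ by
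\[
\hat a_\alpha=\frac1{M'}\sum_{p=1}^{M'}\xi(O^{(p)})\,H_\alpha(O^{(p)})\,\mathbf 1_{\{\|O^{(p)}\|_\infty\le R\}} .
\]
The variances add up to at most $|\Lambda|L^2(1+R)^2/M'$. By Bessel's inequality, the squared biases add up to at most $\E[\xi^2;\|X\|_\infty>R]\le CR^{-2}$. Hence
\[
\E\sum_{\alpha\in\Lambda}|\hat a_\alpha-a_\alpha(\xi)|^2\lesssim M^{-1/4}.
\]
Fix a sequence in $\Lip_L$ that is dense in $\Lip_L$ for the $L^2(\PP)$ norm. Let $\hat\xi$ be its first member that minimizes $\sum_{\alpha\in\Lambda}|\hat a_\alpha-a_\alpha(\cdot)|^2$ over $\Lip_L$ to within $1/M$. The triangle inequality gives $\E\|\Pi(\xi-\hat\xi)\|_2^2\lesssim M^{-1/4}$. Since $\xi-\hat\xi\in\Lip_{2L}$, Lemma \ref{stability} yields
\[
\E\|\xi-\hat\xi\|_4^4\lesssim\delta_M^4+\delta_M^{-2}M^{-1/4}\lesssim\delta_M^4 .
\]
\qed

\end{document}
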